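# Projection-free Online Learning in Recurring Environments with Nearly Tight Dynamic Regret Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning with a linear optimization oracle admits an $O(T^{3/4}(1+P_T)^{1/4})$ dynamic regret bound, where $P_T$ is the path-length of the comparators. This bound charges a return to an old comparator as much as a move to a new one. We ask whether returning is cheaper, and determine its price. Against comparators that switch $S$ times among $m$ unknown points, the dimension-free minimax regret with one oracle call per round is
$$\tilde\Theta\big(T^{3/4}m^{1/4}+T^{2/3}S^{1/3}\big).$$
Against comparators that drift in an unknown $r$-dimensional affine subspace, it is
$$\tilde\Theta\big(\min\{T^{3/4}(1+P_T)^{1/4},\ T^{3/4}r^{1/4}+r^{1/6}T^{2/3}P_T^{1/3}\}\big).$$
One deterministic method attains both rates without knowing $m$, $S$, $r$ or $P_T$. The lower bounds cover randomized learners with full information, and $T^{2/3}S^{1/3}$ is unavoidable already for two points. The optimal method takes exponential time. Polynomial-time variants improve the exponent of the known bound, and reach the optimal rate when change points are announced.

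## 1 Introduction

Projection-free methods access a convex set $\mathcal K$ by minimizing linear functions over it. In round $t$, the learner plays $x_t\in\mathcal K$ and then sees a convex loss $f_t$. In a changing environment, its performance is measured by
$$\text{D-Regret}_T(u_1,\dots,u_T)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t),\qquad u_t\in\mathcal K .$$
Wang et al. (2023) bound this quantity by $O(T^{3/4}(1+P_T)^{1/4})$, where $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$.

Both of their experiments have a structure that this bound ignores. The data are negated periodically, so the environment alternates between two regimes. This suggests a question:

> Does a projection-free learner pay for the distance the comparator travels, or only for the new ground it covers?

With projections, the question does not arise for Lipschitz losses. The optimal rate $\sqrt{T(1+P_T)}$ is already forced by a comparator that alternates between the two ends of a segment. With a linear oracle, feasible points are expensive to build, but they can be stored. One might therefore expect the regret $T^{3/4}+\sqrt{TS}$ for $S$ switches between two points, instead of $T^{3/4}S^{1/4}$.

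The answer is neither: it is $T^{3/4}+T^{2/3}S^{1/3}$, up to logarithms. The first $T^{1/4}$ switches are free. At $S=\sqrt T$ the rate is $T^{5/6}$, whereas the two guesses give $T^{3/4}$ and $T^{7/8}$.

**Contributions.**

- We propose Projection-free Online Learning with Recurrence (POLR), which attains both rates in the abstract. It rests on the observation that Frank–Wolfe can follow a target much faster when the target moves by reweighting a distribution.
- We prove lower bounds that match within $O(\log^3T)$ in all parameters. The construction plants a point that is nearly optimal most of the time and that the oracle, with high probability, never returns.
- We give polynomial-time variants for low-dimensional comparators.

## 2 Related work

### 2.1 Projection-free regret

Hazan and Kale (2012) obtain $O(T^{3/4})$ static regret. Garber and Kretzu (2022) extend this bound to all intervals, using infeasible auxiliary points and treating oracle replies as separating hyperplanes. We use both devices. Wang et al. (2023) build POLD and POLA on their method, with $O(\log T)$ calls per round on average. With projections, the optimal dynamic regret is $\Theta(\sqrt{T(1+P_T)})$ (Zhang et al., 2018).

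The static rate $T^{3/4}$ was recently proved optimal in high dimension, by Sinha (2026) for deterministic learners and by Aggarwal (2026) and Weibel et al. (2026) for randomized ones. Our lower bound follows Aggarwal in confining actions to the hull of the replies, separating old replies from new ones, and applying the simplex penalty of Jaggi (2013) and Lan (2013). The static constructions keep using fresh directions, so concatenating them requires a new comparator each time. Our planted point removes that requirement.

### 2.2 Recurring comparators

Bousquet and Warmuth (2002) study switching within a small pool of experts. Herbster et al. (2020) treat kernel predictors. They also describe meta-experts that run one copy of gradient descent per regime, which we use in Section 3.2. Assos et al. (2026) study recurrence in a setting with dimension-dependent fast rates, and give conditional computational lower bounds. These works do not restrict the learner to a budget of linear optimizations.

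| Method | Comparators | Dynamic regret, up to logarithms |
|---|---|---|
| POLD, POLA | arbitrary | $T^{3/4}(1+P_T)^{1/4}$ |
| POLR (optimal) | $m$ points, $S$ switches | $T^{3/4}m^{1/4}+T^{2/3}S^{1/3}$ |
| POLR (optimal) | dimension $r$ | minimum of the first row and $T^{3/4}r^{1/4}+r^{1/6}T^{2/3}P_T^{1/3}$ |

**Summary.** To our knowledge, no earlier projection-free bound benefits from recurrence, and no earlier oracle lower bound limits that benefit.

## 3 Main results

We state the model, then the method and its guarantees, and then the lower bounds and the polynomial-time variants. All proofs are in the appendix.

### 3.1 Assumptions

Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$, and write $\|x\|_H^2=x^\top Hx$. Other radii and Lipschitz constants follow by scaling.

**Assumption 1.** The set $\mathcal K\subseteq\mathcal B$ is compact and convex, and contains $0$.

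**Assumption 2.** Each $f_t:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz.

**Assumption 3.** The learner knows $T$ and $d$. It accesses $\mathcal K$ only through a fixed oracle $\mathrm{LO}(\lambda)\in\arg\min_{v\in\mathcal K}\langle\lambda,v\rangle$. Its actions lie in $\mathcal K$ almost surely on every instance.

Throughout, $T$ exceeds an absolute constant. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log T$.

### 3.2 Dynamic regret with few regimes

Fix an accuracy $\gamma\le1/2$ and put $\alpha=\gamma^2$. Frank–Wolfe with step $\alpha$ stays within about $\gamma$ of a feasible target moving at speed $\gamma^3$. A unit of movement then costs $\gamma^{-3}$, and balancing $\gamma T+P_T/\gamma^3$ gives the known rate.

Suppose instead that the target is the mean of a distribution on feasible points whose weights change by factors $1\pm\alpha$. Each move is then itself a step of size $\alpha$ toward a feasible point. So the target may travel at speed $\gamma^2$.

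The learner cannot tell which candidate points are feasible, but every reply $v_t=\mathrm{LO}(\lambda_t)$ tests all of them at once. Given a subgradient $g_t$, define
$$s_t(y)=\langle\lambda_t,y-v_t\rangle,\qquad \ell_t(y)=\langle g_t,y\rangle+|s_t(y)|-s_t(y).$$
For $g_t,\lambda_t\in\mathcal B$, the function $\ell_t$ is convex and $3$-Lipschitz. Since $s_t\ge0$ on $\mathcal K$,
$$\ell_t(u)=\langle g_t,u\rangle\quad\text{for all }u\in\mathcal K.\tag{1}$$

**Experts.** There is one expert for each *code* $\omega=(\omega_0,\dots,\omega_T)$. Under the prior $\pi_1$, the symbols are independent. The type $\omega_0$ is uniform on $\{0,\dots,\lfloor\gamma^{-2}\rfloor\}$. Every other symbol is $0$ with probability $1-\gamma^3$, and otherwise uniform on $\{1,\dots,T\}$.

Experts never call the oracle, and they obey the following protocol.

> **(E)** Expert $\omega$ starts at $y_1^\omega=0$. After seeing $(g_t,\lambda_t,v_t)$, it moves to $\tilde y_t^\omega\in\mathcal B$ with $\|\tilde y_t^\omega-y_t^\omega\|\le\alpha$. Only then does it read $\omega_t$. If $\omega_t=0$, it sets $y_{t+1}^\omega=\tilde y_t^\omega$. Otherwise it may jump anywhere in $\mathcal B$.

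The cost of an expert combines its loss, its slack and its movement:
$$c_t^\omega=\langle g_t,y_t^\omega\rangle-s_t(y_t^\omega)+\tfrac12|s_t(y_t^\omega)|+\tfrac1\alpha\langle\lambda_t,y_t^\omega-\tilde y_t^\omega\rangle .$$

**Algorithm 1: Tracker$(\gamma)$.** Set $x_1=0$. For $t=1,\dots,T$:

1. Compute $y_t=\sum_\omega\pi_t(\omega)y_t^\omega$ and $\lambda_t=(x_t-y_t)/\sqrt{\gamma^2+\|x_t-y_t\|^2}$.
2. Submit $x_t$, call $v_t=\mathrm{LO}(\lambda_t)$, and receive $g_t\in\mathcal B$.
3. Update the experts and compute $\bar c_t=\sum_\omega\pi_t(\omega)c_t^\omega$.
4. Set $\pi_{t+1}(\omega)=\pi_t(\omega)\big(1-\frac{\alpha}{20}(c_t^\omega-\bar c_t)\big)$.
5. Set $x_{t+1}=(1-\alpha)x_t+\alpha v_t$.

Step 4 is a centered form of Prod (Cesa-Bianchi et al., 2007).

An expert of type $0$ is a *memory expert*. It has $T$ slots, all initially at the origin, and its position is the content of the active slot. It updates that slot by a subgradient step of size $\gamma^3/3$ on $\ell_t$, projected onto $\mathcal B$. Slot $1$ is active at first, and a symbol $\omega_t\ne0$ activates slot $\omega_t$. The other types are defined in Section 3.3.

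As in POLD, a second layer removes the need for tuning.

**Algorithm 2: POLR.** Let $B=\lceil\log_2T\rceil$. Create Tracker$(2^{-i})$ for $i=1,\dots,B$, each with horizon $\lfloor T/B\rfloor$. In each block of $B$ rounds:

1. Play the Hedge-weighted average of the trackers' points throughout the block.
2. Make the $B$ oracle calls of the trackers, one per round.
3. Send the average $\bar g$ of the block's subgradients to all trackers, and update Hedge with the losses $\langle\bar g,\cdot\rangle$.

Play $0$ in any remaining rounds.

**Theorem 1.** *Take any $u_1,\dots,u_T\in\mathcal K$ and any labeling of the rounds with $m$ labels and $S$ label changes. Let $P'$ be the sum, over labels, of the path-length of the comparators carrying that label. Under Assumptions 1–3, POLR guarantees*
$$\text{D-Regret}_T=O\Big(\big(T^{3/4}(m+P')^{1/4}+T^{2/3}S^{1/3}\big)\log T\Big).$$

**Remark.** A single label recovers the bound of Wang et al. (2023) up to the logarithm. If the comparators take $m$ values, labeling by value gives $P'=0$.

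### 3.3 Dynamic regret with low-dimensional drift

A comparator may also reuse a few directions without repeating any point. An expert of type $r\ge1$, called a *subspace expert*, learns these directions. Its parameters are
$$\epsilon=\gamma\sqrt r\le1,\quad \Lambda=1+\sqrt{2\ln(4/\gamma^3)},\quad \kappa=\Lambda\sqrt r,\quad \beta=\frac{\alpha}{12\Lambda},\quad A=\frac{5\kappa\ln T}{\beta},\quad \mu=\frac{8A}{\epsilon}.$$
It works in epochs. During an epoch it holds a fixed matrix $H$, initially $\epsilon I$, from
$$\mathcal H=\{W+\epsilon I:\ 0\preceq W\preceq I,\ \operatorname{tr}W\le r\}.$$

**Within an epoch.** Number the rounds of the epoch $1,2,\dots$, and let $p=1+1/\ln T$. For a path $\mathbf z=(z_1,\dots,z_n)$ with $z_0=0$, put
$$V(\mathbf z)=\sum_{i\le n}\|z_i-z_{i-1}\|_{H^{-1}},\qquad R(\mathbf z)=4\ln T\Big(\sum_{i\le n}\|z_i-z_{i-1}\|_{H^{-1}}^p\Big)^{2/p}.$$
Let $X_n(\zeta)$ be the last point of the minimizer over $\mathcal B^n$ of
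$$F_n(\mathbf z;\zeta)=\beta\sum_{i\le n}\ell_i(z_i)+\kappa\big(V(\mathbf z)+R(\mathbf z)\big)+\langle\zeta,z_n\rangle,$$
and let $X_0=0$. In round $n$, the expert moves from $\mathbb EX_{n-1}(\zeta)$ to $\mathbb EX_n(\zeta)$, where
$$\zeta=M\xi,\qquad M=I-\epsilon H^{-1},\qquad \xi\sim N(0,I).$$
This is a perturbed leader (Kalai and Vempala, 2005). Perturbing only the endpoint resembles the functional Steiner point of Sellke (2020).

**Between epochs.** A symbol $\omega_t\ne0$ ends the epoch, say after $N$ rounds. The expert computes a maximizer $(\theta_1,\dots,\theta_N)$ of the concave function
$$\min_{\mathbf z\in\mathcal B^N}\sum_{n\le N}\big(\ell_n(z_n)+\langle\theta_n,z_n-z_{n-1}\rangle\big)-\frac1{4A}\max_n\|\theta_n\|_H^2.\tag{2}$$
It selects $\theta=\theta_{\min(\omega_t,N)}$, jumps to the origin, and replaces $H$ by
$$H^+=\arg\max_{H'\in\mathcal H}\ \big\{2\|\theta\|_{H'}-\mu D(H'\|H)\big\}.\tag{3}$$
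Here $D(H'\|H)=\operatorname{tr}(H'\ln H'-H'\ln H-H'+H)$. Thus (3) is an implicit matrix exponentiated gradient step (Tsuda et al., 2005). Representing a shared subspace by a matrix of bounded trace follows Argyriou et al. (2008).

**Theorem 2.** *Under Assumptions 1–3, for all $u_1,\dots,u_T\in\mathcal K$ lying in an affine subspace of dimension $r\ge1$, POLR guarantees*
$$\text{D-Regret}_T=O\Big(\big(T^{3/4}r^{1/4}+r^{1/6}T^{2/3}P_T^{1/3}\big)\log T\Big).$$

**Remark.** The second term equals $T^{3/4}P_T^{1/4}(r^2P_T/T)^{1/12}$. The bound therefore improves on POLD whenever $r\ll P_T\ll T/r^2$. Neither $\mathcal K$ nor the gradients need to be low-dimensional.

### 3.4 Lower bounds

**Theorem 3.** *Let $r\ge1$ and $1\le N\le T$ be integers. Consider any randomized learner satisfying Assumption 3 that observes each loss in full and makes at most $T$ oracle calls, at times of its choice. There are a fixed instance in dimension $O(T)$ and a fixed comparator sequence such that*
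$$\mathbb E\,\text{D-Regret}_T=\Omega\Big(\frac{\min\{r^{1/6}T^{2/3}N^{1/3},\ T^{3/4}N^{1/4}\}}{\log^2T}\Big).$$
*The sequence has affine dimension at most $r$ and takes at most $2^r$ values. It switches at most $N-1$ times, each time by a distance of at most $1$. The $N-1$ or fewer possible switching rounds can be announced in advance.*

**Corollary 4.** *Within a factor $O(\log^3T)$, the dimension-free minimax regret with $T$ oracle calls is:*

1. *$T^{3/4}m^{1/4}+T^{2/3}S^{1/3}$, for at most $m$ values and $S$ switches, where $2\le m\le S+1\le T$;*
2. *$\min\{T^{3/4}(1+P)^{1/4},\ T^{3/4}r^{1/4}+r^{1/6}T^{2/3}P^{1/3}\}$, for affine dimension at most $r$ and $P_T\le P$, where $r\ge1$ and $0\le P\le T-1$.*

### 3.5 Polynomial-time variants

POLR enumerates exponentially many codes. A single subspace expert retains part of its advantage.

**Theorem 5.** *Suppose that the losses and comparators are fixed in advance, and that a bound $r\ge1$ on the affine dimension of the comparators is given. The following expected regret bounds are attainable in time polynomial in $d$ and $T$, using real arithmetic and Gaussian samples.*

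1. *If the comparator changes only at $S$ announced rounds: $\tilde O(T^{3/4}r^{1/4}+r^{1/6}T^{2/3}S^{1/3})$, with one call per round.*
2. *If only a bound $P\ge P_T$ is given: $\tilde O\big(T^{3/4}r^{1/4}+T^{3/4}P^{1/4}(r^2P/T)^{3/116}\big)$, with two calls per round.*

## 4 Conclusion and future work

When the comparator is confined to a few points or directions, the per-round price of its movement falls from $(P_T/T)^{1/4}$ to $(P_T/T)^{1/3}$. It never reaches the price $(P_T/T)^{1/2}$ available with projections, even for two points.

These are results on oracle complexity, and we do not claim that the methods are practical. It remains open whether the exponent $1/3$ can be attained in polynomial time without announced change points. The logarithmic gap is also open.

## Appendix A. Theoretical analysis

### A.1 Proof of Theorem 1

We first analyze one tracker with horizon $T$ and $\gamma\in[1/T,1/2]$. Memory experts clearly satisfy (E), and Lemma 7 verifies it for subspace experts.

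**Lemma 6.** *For every code with at most $J$ nonzero symbols among $\omega_1,\dots,\omega_T$,*
$$\sum_t\langle g_t,x_t\rangle\le\sum_tc_t^\omega+O\Big(\gamma T+\frac{(J+1)\log T}{\gamma^2}\Big).$$

Take the memory expert that gives each label its own slot, so that $J=S$. Its steps have length at most $\gamma^3$, and hence $c_t^\omega\le\ell_t(y_t^\omega)+\gamma$.

Gradient descent on $\mathcal B$ with step $\eta$ and $3$-Lipschitz losses has regret $O((1+P)/\eta+\eta n)$ over $n$ rounds against any path of length $P$ (Zinkevich, 2003). Apply this to each slot, and use (1) and Lemma 6. We obtain
$$\sum_t\langle g_t,x_t-u_t\rangle=O\Big(\gamma T+\frac{a\log^3T}{\gamma^3}+\frac{a'\log^2T}{\gamma^2}\Big)\tag{4}$$
with $(a,a')=(m+P',S)$. The spare logarithms let us reuse (4) later.

We now pass to POLR. Linearize the losses, and replace each comparator by the first one in its block. This costs at most $B(2S+P')$, and also at most $BP_T$. It increases none of the comparator's parameters. Hedge and the leftover rounds cost $O(\sqrt{TB\log B})$.

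Apply (4) to the blocks and multiply by $B$. Tracker$(\gamma)$ then contributes
$$O\big(\gamma T+a\gamma^{-3}\log^4T+a'\gamma^{-2}\log^3T\big).$$
Let $\gamma^*=\ln T\cdot\max\{(a/T)^{1/4},(a'/T)^{1/3}\}$. If $\gamma^*>1$, the trivial bound $2T$ suffices. Otherwise some tracker has $\gamma\in[\gamma^*/2,\gamma^*]$, and it contributes $O(\gamma^*T)$. The other costs are also $O(\gamma^*T)$, because $S\le T$ and $P'\le2T$. ∎

### A.2 Proof of Lemma 6

Since $|s_t|\le2$ on $\mathcal B$, we have $|c_t^\omega|\le5$. Thus $\pi_{t+1}$ is a distribution, and $|\pi_{t+1}-\pi_t|\le\frac\alpha2\pi_t$ pointwise.

Write $y_{t+1}-y_t=d_t+j_t$, where
$$d_t=\sum_\omega\pi_t(\omega)(\tilde y_t^\omega-y_t^\omega)+\sum_\omega(\pi_{t+1}-\pi_t)(\omega)\,\tilde y_t^\omega,\qquad j_t=\sum_\omega\pi_{t+1}(\omega)(y_{t+1}^\omega-\tilde y_t^\omega).$$
The ratio $\pi_{t+1}/\pi_1$ depends only on $\omega_0,\dots,\omega_{t-1}$. Hence $\pi_{t+1}(\omega_t\ne0)=\gamma^3$ and $\|j_t\|\le2\gamma^3$. Also $\|d_t\|\le3\alpha/2$.

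The weight changes sum to zero. So in the second part of $\langle\lambda_t,d_t\rangle$, we may replace $\langle\lambda_t,\tilde y_t^\omega\rangle$ by $s_t(\tilde y_t^\omega)$. Using $|s_t(\tilde y_t^\omega)|\le|s_t(y_t^\omega)|+\alpha$, we get
$$\begin{aligned}-\langle\lambda_t,d_t\rangle&\le\sum_\omega\pi_t(\omega)\Big(\langle\lambda_t,y_t^\omega-\tilde y_t^\omega\rangle+\frac\alpha2|s_t(y_t^\omega)|\Big)+\frac{\alpha^2}2\\&=\alpha\big(\bar c_t-\langle g_t,y_t\rangle+s_t(y_t)\big)+\frac{\alpha^2}2 .\end{aligned}$$

Let $e_t=x_t-y_t$ and $\psi(e)=\sqrt{\gamma^2+\|e\|^2}$. The function $\psi$ is $1$-Lipschitz and $(1/\gamma)$-smooth, and $\lambda_t=\nabla\psi(e_t)$. Moreover,
$$\langle\lambda_t,v_t-x_t\rangle=-s_t(y_t)-\langle\lambda_t,e_t\rangle\le-s_t(y_t)-\|e_t\|+\gamma .$$
Since $e_{t+1}=e_t+\alpha(v_t-x_t)-d_t-j_t$,
$$\begin{aligned}\psi(e_{t+1})-\psi(e_t)&\le\langle\lambda_t,\alpha(v_t-x_t)-d_t\rangle+\frac{(7\alpha/2)^2}{2\gamma}+2\gamma^3\\&\le\alpha\big(\bar c_t-\langle g_t,y_t\rangle-\|e_t\|+10\gamma\big)\\&\le\alpha\big(\bar c_t-\langle g_t,x_t\rangle+10\gamma\big).\end{aligned}$$
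The initial error $e_1=0$ minimizes $\psi$, so summation gives
$$\sum_t\langle g_t,x_t\rangle\le\sum_t\bar c_t+10\gamma T.\tag{5}$$

Finally, $\pi_{T+1}(\omega)\le1$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Therefore
$$\sum_t(\bar c_t-c_t^\omega)\le\frac{20}\alpha\ln\frac1{\pi_1(\omega)}+5\alpha T.$$
The lemma follows from $\ln(1/\pi_1(\omega))\le\ln(1+\gamma^{-2})+J\ln(T/\gamma^3)+2\gamma^3T$. ∎

### A.3 Proof of Theorem 2

After increasing $r$ by one, we may assume that the comparators lie in a linear subspace $U$ of dimension at most $r$. It suffices to prove (4) with $(a,a')=(r,\sqrt r\,P_T)$. The passage to POLR is then as in A.1, using $P_T\le2T$.

If $\gamma\sqrt r>1$, then $P_T/\gamma^3\le\sqrt rP_T/\gamma^2$, and the one-label case of A.1 gives the claim. Otherwise experts of type $r$ exist. Let $\Pi_U$ be the orthogonal projector onto $U$, and put $H^*=\Pi_U+\epsilon I\in\mathcal H$.

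**Lemma 7.** *Subspace experts satisfy (E). In an epoch of $N$ rounds, for every $\mathbf z\in\mathcal B^N$,*
$$\sum_nc_n^\omega\le\sum_n\ell_n(z_n)+6\gamma N+A\big(1+V(\mathbf z)^2\big).$$

**Lemma 8.** *For every $\theta$ and every $H\in\mathcal H$, update (3) satisfies*
$$2\|\Pi_U\theta\|-\frac{\|\theta\|_H^2}{4A}\le8A+\mu\big(D(H^*\|H)-D(H^*\|H^+)\big).$$

As a function of the increments of $\mathbf z$, the term $AV^2$ is finite and has conjugate $\max_n\|\theta_n\|_H^2/(4A)$. By Fenchel duality, the maximum of (2) is attained and equals $\min_{\mathbf z\in\mathcal B^N}\{\sum_n\ell_n(z_n)+AV(\mathbf z)^2\}$.

Apply Lemma 7 at this minimizer, and bound the inner minimum in (2) by its value at the comparators. With the convention $u_0=0$ inside the epoch, (1) gives
$$\sum_n\big(c_n^\omega-\langle g_n,u_n\rangle\big)\le6\gamma N+A+\sum_n\langle\theta_n,u_n-u_{n-1}\rangle-\frac{\max_n\|\theta_n\|_H^2}{4A}.\tag{6}$$

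Cut the horizon greedily into $J\le1+P_T$ epochs, each of internal path-length at most $1$. Construct a code that ends its epochs at these times. At each end, let it select an index maximizing $\|\Pi_U\theta_n\|$. This choice may use hindsight, since Lemma 6 holds for all codes simultaneously.

The increments in (6) lie in $U$ and have total length at most $2$. So the last two terms of (6) are at most the left side of Lemma 8. Summing over epochs,
$$\sum_t\big(c_t^\omega-\langle g_t,u_t\rangle\big)\le6\gamma T+9AJ+\mu D(H^*\|\epsilon I).$$
Here $A=O(\sqrt r\gamma^{-2}\log^2T)$, $\mu=O(\gamma^{-3}\log^2T)$ and $D(H^*\|\epsilon I)\le2r\ln(1+1/\epsilon)$. Lemma 6 now gives (4). ∎

### A.4 Proof of Lemma 7

**Strong convexity.** For $1<p\le2$, half the squared $L_p$ norm is $(p-1)$-strongly convex (Ball et al., 1994). This also holds for $\ell_p$-sums of Euclidean spaces, which embed isometrically in $L_p$. On at most $T$ coordinates, our $\ell_p$ norm lies between $1/e$ and $1$ times the $\ell_1$ norm. Hence $R$ is $1$-strongly convex with respect to the norm $V$, and $R\le4V^2\ln T$.

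Fix a round $n$, and drop its index from $g,\lambda,s,\ell$. Let $Y(\zeta)$ be the last point of the minimizer of $F_n^-=F_n-\beta\ell(z_n)$. Adding the strong convexity inequalities at two minimizers gives
$$\langle\zeta_2-\zeta_1,Y(\zeta_1)-Y(\zeta_2)\rangle\ge\kappa\|Y(\zeta_1)-Y(\zeta_2)\|_{H^{-1}}^2\quad\text{for all }\zeta_1,\zeta_2.\tag{7}$$
Every subgradient of $\ell$ has the form $g-\sigma\lambda$ with $\sigma\in[0,2]$. By first-order optimality, for some such $\sigma=\sigma(\zeta)$,
$$X_n(\zeta)=Y\big(\zeta+\beta(g-\sigma\lambda)\big).\tag{8}$$
Since $H\preceq2I$, (7) and (8) imply $\|X_n(\zeta)-Y(\zeta)\|\le6\beta/\kappa\le\alpha/2$.

**Extending the path.** Let $\mathcal E$ be the event $\|\zeta\|_H\le\kappa$. On $\mathcal E$, a last increment $\Delta$ adds $\kappa\|\Delta\|_{H^{-1}}+\langle\zeta,\Delta\rangle\ge0$ to the objective, and it cannot decrease $R$. Therefore
$$Y(\zeta)=X_{n-1}(\zeta)\quad\text{and}\quad\min F_n^-=\min F_{n-1}\qquad\text{on }\mathcal E,\tag{9}$$
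where $\min F_0=0$.

Write $H=W+\epsilon I$. Then $MHM=W^2H^{-1}\preceq W$. So $\xi\mapsto\|M\xi\|_H$ is $1$-Lipschitz and has mean at most $\sqrt r$. Since $\kappa\ge\sqrt r+\Lambda-1$, Gaussian concentration gives $\Pr(\mathcal E^c)\le\gamma^3/4$.

The expert moves from $y=\mathbb EX_{n-1}$ to $\tilde y=\mathbb EX_n$. By (9), $\|y-\mathbb EY(\zeta)\|\le\gamma^3/2$. Thus $\|\tilde y-y\|\le\alpha$, which proves (E).

**Movement in the queried direction.** Put $w=g+\lambda$, so that $\|w\|\le2$. Split the shift in (8) as
$$g-\sigma\lambda=Mw+\big(\epsilon H^{-1}w-(1+\sigma)\lambda\big).$$
Let $\zeta'=\zeta+\beta Mw$ and $\Delta=Y(\zeta')-X_n(\zeta)$. By (7) and $H\succeq\epsilon I$,
$$(1+\sigma)\langle\lambda,\Delta\rangle\le\epsilon\langle H^{-1}w,\Delta\rangle-\frac\kappa\beta\|\Delta\|_{H^{-1}}^2\le2\sqrt\epsilon\,\|\Delta\|_{H^{-1}}-\frac\kappa\beta\|\Delta\|_{H^{-1}}^2\le\frac{\beta\epsilon}\kappa .$$
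Hence $\langle\lambda,\Delta\rangle\le\gamma^3$.

The other part of the shift translates $\xi$ by $\beta w$. It therefore only reweights the Gaussian, as in privacy-based stability arguments (Abernethy et al., 2019). With $Z=\beta\langle w,\xi\rangle-\beta^2\|w\|^2/2$,
$$\mathbb E\langle\lambda,Y(\zeta)-Y(\zeta')\rangle=\mathbb E\big[s(Y(\zeta))(1-e^Z)\big].$$
If $|\langle w,\xi\rangle|\le2\Lambda$, then $|Z|\le\alpha/4$ and $|1-e^Z|\le\alpha/2$. The complementary event has probability at most $2e^{-(\Lambda-1)^2/2}=\gamma^3/2$ under both $N(0,I)$ and $N(\beta w,I)$. As $|s|\le2$, that event contributes at most $2\gamma^3$. Altogether,
$$\tfrac1\alpha\langle\lambda,y-\tilde y\rangle\le\tfrac12\mathbb E|s(Y(\zeta))|+\tfrac72\gamma .$$

The remaining terms of $c_n^\omega$ form a convex, $\frac52$-Lipschitz function of $y$. Jensen's inequality gives
$$c_n^\omega\le\mathbb E\,\ell(Y(\zeta))+4\gamma\le\mathbb E\,\ell(X_n(\zeta))+5\gamma .$$

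**Summation.** On $\mathcal E$, (9) yields $\min F_n\ge\beta\ell_n(X_n)+\min F_{n-1}$. On the same event, $\langle\zeta,z_N\rangle\le\kappa V(\mathbf z)$. Consequently,
$$\sum_n\big(\ell_n(X_n)-\ell_n(z_n)\big)\le\frac\kappa\beta\big(2V(\mathbf z)+4V(\mathbf z)^2\ln T\big)\le A\big(1+V(\mathbf z)^2\big).$$
Outside $\mathcal E$ the left side is at most $6N$, which adds at most $\gamma N$ in expectation. ∎

### A.5 Proof of Lemma 8

The map $H'\mapsto\|\theta\|_{H'}$ is concave. First-order optimality in (3) and the three-point identity for Bregman divergences give
$$2\|\theta\|_{H^*}\le2\|\theta\|_{H^+}-\mu D(H^+\|H)+\mu\big(D(H^*\|H)-D(H^*\|H^+)\big).$$

Let $(a_i,\phi_i)$ and $(b_j,\chi_j)$ be orthonormal eigenpairs of $H^+$ and $H$. Since $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$,
$$D(H^+\|H)=\sum_{i,j}\langle\phi_i,\chi_j\rangle^2\Big(a_i\ln\frac{a_i}{b_j}-a_i+b_j\Big)\ge\big\|(H^+)^{1/2}-H^{1/2}\big\|_F^2 .$$
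Hence $\|\theta\|_{H^+}\le\|\theta\|_H+\|\theta\|\sqrt{D(H^+\|H)}$. It follows that
$$2\|\theta\|_{H^+}-\mu D(H^+\|H)\le2\|\theta\|_H+\frac{\|\theta\|^2}\mu\le8A+\frac{\|\theta\|_H^2}{8A}+\frac{\|\theta\|_H^2}{\mu\epsilon}.$$
To finish, use $\mu\epsilon=8A$ and $\|\Pi_U\theta\|\le\|\theta\|_{H^*}$. ∎

### A.6 Proof of Theorem 3

**Parameters.** Let $L=T/N$, and replace $r$ by $\min\{r,\lfloor\sqrt L\rfloor\}$. It then suffices to prove a bound of order $Tr^{1/6}L^{-1/3}/\log^2T$. Set
$$b=\lceil32\ln T\rceil,\quad h=\lceil(L/r^2)^{1/3}\rceil,\quad n=16b^2h,\quad k=n^2r,\quad \nu=\frac1{2n\sqrt r}.$$
Since $h\le2(L/r^2)^{1/3}$, for large $T$ we have
$$k\le1024\,b^4T^{2/3}\le T,\qquad rhk\ge L,\qquad \nu\ge\frac{r^{1/6}L^{-1/3}}{64b^2}.$$

**Domain.** Let $\Delta_n$ be the probability simplex, and define the polytope
$$\mathcal C=\Big\{w\in\Delta_n:\ \sum_l(1/n-w_l)_+\le\tfrac14\Big\}.$$
This is a total variation ball around the uniform distribution. Let $q^1,\dots,q^r$ be independent, each the empirical distribution of $b$ uniform samples from $\{1,\dots,n\}$. Define
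$$\mathcal K^0=\mathcal C^r\times\Delta_{256k},\qquad \mathcal K=\prod_{i=1}^r\operatorname{conv}(\mathcal C\cup\{q^i\})\times\Delta_{256k}.$$
The oracle for $\mathcal K^0$ returns the first optimal vertex in a fixed order. The oracle for $\mathcal K$ gives the same reply whenever that reply is optimal over $\mathcal K$, and otherwise returns its own first optimal vertex.

**Losses.** Split the first $T'=k\lfloor T/k\rfloor\ge T/2$ rounds into blocks of $k$ rounds. Later losses are zero. Block $j$ probes the factor $i\equiv j\pmod r$. It draws fresh uniform indices $l_1,\dots,l_b$ and uses, in all its rounds, the loss
$$f(w^1,\dots,w^r,z)=\frac1{b\sqrt r}\sum_{a=1}^bw^i_{l_a}+\|z\| .$$
The losses are nonnegative on $\mathcal K$ and independent of the $q^i$. The use of small random supports that usually miss each other is suggested by the set disjointness instance of Babai et al. (1986).

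To meet the assumptions, embed each point as $\frac12(w^1/\sqrt r,\dots,w^r/\sqrt r,z)$, translate a fixed vertex $o$ of $\mathcal K^0$ to the origin, and divide the losses by $3$. The diameter is then at most $1$, and the losses are $1$-Lipschitz. We compute in the original coordinates.

**Step 1: the comparator.** Group the blocks into periods of $rh$ blocks, the last possibly incomplete. There are at most $N$ periods.

Within a period, set $w^i=q^i$ if no index probing factor $i$ lies in the support of $q^i$. Otherwise let $w^i$ be uniform. Keep $z$ uniform throughout, and do not move after round $T'$. This sequence has all the properties stated in the theorem.

The uniform choice of $w^i$ occurs with probability at most $hb^2/n=1/16$, and then the linear part of the loss is $2\nu$. Otherwise that part is zero. Also $\|z\|=\nu/8$. The comparator's expected total loss is thus at most $\nu T'/4$.

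**Step 2: the planted points stay hidden.** Fix $\lambda\in\mathbb R^n$, and order its coordinates increasingly. Obtain $w^*\in\mathcal C$ from the uniform distribution by moving the mass of the last $n/4$ coordinates to the first. Its cumulative sums are $\min\{1,l/n+1/4\}$.

By Hoeffding's inequality, with probability at least $1-ne^{-b/8}$, no cumulative sum of $q^i$ exceeds that of $w^*$. In that case, summation by parts gives $\langle\lambda,q^i\rangle\ge\langle\lambda,w^*\rangle$. So adding $q^i$ does not change the minimum of $\lambda$.

Run the learner on $\mathcal K^0$. Its queries are independent of the $q^i$. A union bound over queries and factors shows that, with the same seed and losses, the runs on $\mathcal K^0$ and $\mathcal K$ coincide except with probability $Trne^{-b/8}\le T^{-2}$. Steps 3 and 4 concern the run on $\mathcal K^0$.

**Step 3: actions lie in the hull of the replies.** We repeat the argument of Aggarwal (2026). For each set $\mathcal V\ni o$ of vertices of $\mathcal K^0$, consider the domain $\operatorname{conv}\mathcal V$ with the same tie-breaking order. There are finitely many such domains and finitely many loss sequences. So for almost every seed, the learner is feasible on all of them.

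Now let $\mathcal V$ consist of $o$ and the replies received before $x_t$ is played. The run on $\operatorname{conv}\mathcal V$ is identical up to that moment. Hence $x_t\in\operatorname{conv}\mathcal V$.

**Step 4: the learner's loss.** Fix a block. Call $o$ and the replies received before the block's loss is first revealed *old*. Call the later replies received before its last action *new*.

For every $w\in\mathcal C$ and uniform $l$, the variable $\min\{nw_l,1\}\in[0,1]$ has mean at least $3/4$. The block's indices are independent of its old replies. By Hoeffding's inequality, each old reply has linear loss at least $\nu$, except with probability $e^{-b/8}$. This holds for all blocks and all old replies, except with probability $T(T+1)e^{-b/8}\le2T^{-2}$.

Fewer than $T/(4k)\le T'/(2k)$ blocks have more than $4k$ new replies. Consider any other block, and an action that puts total weight $\rho$ on new replies. Each reply is a vertex, so it has exactly one nonzero $z$-coordinate. The action therefore has $\|z\|\ge\rho/\sqrt{4k}=\rho\nu$, and its linear loss is at least $(1-\rho)\nu$. Its loss is at least $\nu$.

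By Step 2, the learner thus loses at least $\nu T'/2$ on $\mathcal K$ with probability at least $3/4$. Its expected regret is at least
$$\tfrac38\nu T'-\tfrac14\nu T'\ge\nu T/16 .$$
Averaging over the $q^i$ and the indices yields a fixed instance and a fixed comparator sequence. ∎

### A.7 Proof of Corollary 4

Theorems 1 and 2 give the upper bounds. For the first lower bound, apply Theorem 3 with parameters $(r,N)=(1,S+1)$ and $(T,m)$. Up to $\log^2T$, these give $T^{2/3}S^{1/3}$ and $T^{3/4}m^{1/4}$.

For the second, put $N_0=\lfloor P\rfloor+1$, and apply Theorem 3 with $(r,N_0)$ and with $(T,\min\{r,N_0\})$. In the latter case the comparator takes at most $r$ values, so its affine dimension is at most $r$. Combine the two bounds using $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$. ∎

### A.8 Proof of Theorem 5

Pass to the linear subspace $U$ as in A.3. Each part below chooses some $\gamma\ge(r/T)^{1/4}$ and proves the bound $\tilde O(\gamma T)$. This is trivial if $\gamma>1/2$.

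If $\epsilon=\gamma\sqrt r>1$, track a single memory expert with one slot. By (5), its regret is $O(\gamma T+(1+P_T)/\gamma^3)$. This is within the bounds derived below, so assume $\epsilon\le1$.

Use one subspace expert, and restart its tracker at the origin in every epoch. Inequality (5) then holds in each epoch, with $\bar c_t$ equal to this expert's cost. We first assume exact computation.

**Part 1.** Let the epochs end at the announced change points, and apply (3) with $\theta=\theta_1$. Only the first increment in (6) can be nonzero. As in A.3, the regret is
$$\tilde O\big(\gamma T+r/\gamma^3+\sqrt rS/\gamma^2\big).$$
Take $\gamma=\max\{(r/T)^{1/4},(\sqrt rS/T)^{1/3}\}$.

**Part 2.** Use epochs of length $L=\lceil\sqrt r/\gamma^3\rceil$, and let $P_j$ be the path-length inside epoch $j$. In each epoch, also start a tracker with accuracy $\min\{1/2,L^{-1/4}\}$ and a single one-slot memory expert. Its regret in the epoch is at most $\Gamma(1+P_j)$, for a known
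$$\Gamma=O(L^{3/4})=O(\epsilon^{3/4}/\gamma^3).$$
Combine the two trackers by Hedge, at a cost of $O(\sqrt L)=O(\gamma L)$ per epoch.

At the end of the epoch, set
$$q=\frac{\max_n\|\theta_n\|_H^2}{4A},\qquad \tau=\frac{8\Gamma}{8\Gamma+q},$$
and apply (3) with $\theta=\tau\theta_1/2$. Note that $\tau q=8\Gamma(1-\tau)$. By (5), (6) and $H\succeq\epsilon I$, the regret in the epoch is at most $O(\gamma L)+A+\mathcal R_j$, where
$$\mathcal R_j=\min\Big\{\|\Pi_U\theta_1\|+P_j\sqrt{4Aq/\epsilon}-q,\ \ \Gamma(1+P_j)\Big\}.$$

Put $\delta=\epsilon^{3/8}\le1$ and $E_j=\tau\|\Pi_U\theta_1\|-\tau q/2\ge-4\Gamma$. There are two cases.

- If $P_j\le\delta$, use $P_j\sqrt{4Aq/\epsilon}\le q/4+4AP_j^2/\epsilon$, and average the two entries of the minimum with weights $\tau$ and $1-\tau$. This gives $\mathcal R_j\le E_j+4A\delta P_j/\epsilon$.
- If $P_j>\delta$, the second entry gives $\mathcal R_j\le E_j+6\Gamma P_j/\delta$.

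In both cases $\mathcal R_j\le E_j+\tilde O(\delta P_j/\gamma^3)$. Moreover, $E_j$ is at most the left side of Lemma 8. Summing over the at most $1+T/L$ epochs bounds the regret by
$$\tilde O\big(\gamma T+(r+\epsilon^{3/8}P)/\gamma^3\big).$$
Take $\gamma=\max\{(r/T)^{1/4},(r^{3/16}P/T)^{8/29}\}$.

**Running time.** Three quantities must be approximated.

1. Estimate $y_t$ by averaging $\lceil\gamma^{-4}\rceil\le T$ samples of $X_{n-1}(\zeta)$, each computed to accuracy $\gamma^2$. The expected error is at most $2\gamma^2$. Since $\psi$ is $(1/\gamma)$-smooth, the resulting query differs from $\nabla\psi(e_t)$ by at most $2\gamma$ in expectation. This adds $O(\gamma)$ per round in (5). Lemma 7 holds for arbitrary queries in $\mathcal B$ and is unaffected.
2. Maximize (2) to additive error $1$. This adds $1\le A$ to (6).
3. Approximate $H^+$ within $\mathcal H$. The function $D(H^*\|\cdot)$ is Lipschitz there, with a constant polynomial in $d$ and $1/\epsilon$. So inverse-polynomial accuracy adds at most $1$ in Lemma 8.

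Each task is an explicit convex program of polynomial size, with polynomially bounded solutions and Lipschitz constants. The first and third are strongly convex, with inverse-polynomial moduli. Standard convex optimization methods therefore reach the required accuracies in polynomial time, without calling the oracle for $\mathcal K$. ∎
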